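# The Value of a Long Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much data it is worth to know the signs of expected returns, when a portfolio of $p$ assets is judged by its worst-case expected signal-noise ratio. For a large universe of uncorrelated assets, knowing the signs multiplies the sample size by exactly $e$. Weights exponential in the $t$-statistics attain this factor, whereas the long-only Markowitz portfolio attains only $2$. The constant is universal: if the maximal signal-noise ratio grows more slowly than $p^{1/4}$, knowing that the optimal portfolio is long-only is worth at least $e$ for every covariance matrix with nonnegative entries. Under an equal-beta CAPM, the value of knowing only the signs of the means is found exactly, and falls from $e$ to $1$ as the market factor strengthens. Finally, if observations can be allocated sequentially, known signs lower the growth exponent needed for a diversification benefit from $1/4$ to $1/6$. Neither signs nor sequential allocation alone changes that exponent.

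## 1 Introduction

Consider $n$ observations of the returns of $p$ assets with mean $\mu$ and covariance $\Sigma$. The *signal-noise ratio* of a portfolio $w$ is
$$q(w)=\frac{w^\top\mu}{\sqrt{w^\top\Sigma w}}.$$
Its maximum, $\zeta_*=\sqrt{\mu^\top\Sigma^{-1}\mu}$, is reached at the Markowitz portfolio $w_*=\Sigma^{-1}\mu$. Put $\lambda=n\zeta_*^2$. For Gaussian returns, and estimators that favor no direction in advance, Pav [1] gives the bound
$$\mathrm E\,q(\hat w)\le\zeta_*\sqrt{\frac{\lambda}{p-1+\lambda}}.\tag{1}$$
Thus adding assets eventually hurts if $\zeta_*$ grows more slowly than $p^{1/4}$.

Most managers do favor a direction, namely the long one. Pav notes that a belief that $\mu\ge0$ falls outside his theorem, and guesses that it acts like a small increase in $n$. In this paper we determine the increase, optimizing over all estimators, when $1\ll\lambda\ll p$.

- For uncorrelated assets, $n$ is multiplied by $e$ (Theorems 2.1 and 3.2).
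- Under an equal-beta CAPM, the multiplier $\kappa$ solves $\kappa\log\kappa-\kappa+1=s$, where $s$ is the idiosyncratic share of the variance of the equal weight portfolio (Theorem 4.1). Pav's guess is therefore right when the market factor dominates.
- With sequential sampling, the guarantee becomes $\zeta_*(2\lambda/p)^{1/4}$, so the multiplier is unbounded (Theorem 4.2).
- If $\lambda\ll\sqrt p$, knowing that $w_*\ge0$ is worth at least $e$ for *every* entrywise nonnegative $\Sigma$ (Theorem 5.1). Geometrically, among all cones containing no obtuse angle, the orthant is asymptotically the hardest in which to estimate a direction.

That short sale constraints can improve estimated portfolios is well known [2], but the closest quantitative results come from other fields. Projection on the orthant gains a factor $2$ in nonnegative principal component analysis [3]. Projection on any self-dual cone retains half of the noise energy [4]. The constant $e$, the exponential nonlinearity and its Hermite truncations appear in message passing for hidden cliques and submatrices, where the signal takes two values [5, 6]. The scalar calculation behind Section 3 is theirs. What is added here is a finite sample ceiling for all estimators, a matching guarantee for all nonnegative means, and the extension to cones with no product structure.

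Testing over general cones has been studied up to constant factors [7]. Sequential sampling is known to help in locating sparse signals [8], but to improve their minimax squared error by at most a logarithmic factor [9]. To our knowledge, the fourth-root law and its constant are new.

## 2 Portfolio signal-noise ratio with known signs

Throughout, returns are i.i.d. Gaussian and $\Sigma=LL^\top$ is known and nonsingular. As in [1], we pass to risk space. With $\hat\mu$ the sample mean, put
$$\theta=\sqrt n\,L^{-1}\mu=\sqrt n\,L^\top w_*,\qquad X=\sqrt n\,L^{-1}\hat\mu=\theta+z,\qquad z\sim N(0,I_p).$$
Then $X$ is sufficient and $|\theta|^2=\lambda$. The portfolio $w=L^{-\top}h$ has $q(w)=\zeta_*\cos(h,\theta)$, where the cosine is taken to be zero if $h=0$.

Prior knowledge is described by a closed convex cone $K\ne\{0\}$ containing $\theta$. The best expected signal-noise ratio that can be guaranteed is $\zeta_*c(K,\lambda)$, where
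$$c(K,\lambda)=\sup_h\ \inf_{\theta\in K,\ |\theta|^2=\lambda}\mathrm E_\theta\cos(h(X),\theta).$$
The supremum is over all estimators, possibly randomized.

By the *large universe limit* we mean $\lambda\to\infty$ and $\lambda/p\to0$. In this limit $c(\mathbb R^p,\lambda)^2\sim\lambda/p$, in agreement with (1); a proof is contained in that of Theorem 4.2. Since $\lambda$ is proportional to $n$, we call $p\,c(K,\lambda)^2/\lambda$ the *multiplier* of $K$.

Our upper bounds come from priors. Draw $\theta$ from a prior on $\{\theta\in K:|\theta|^2=\lambda\}$, and let $\theta'$ be a fresh draw from the posterior. A worst case is at most an average, so Cauchy–Schwarz gives
$$\lambda\,c(K,\lambda)^2\le\mathrm E\,\big|\mathrm E[\theta\mid X]\big|^2=\mathrm E\langle\theta,\theta'\rangle.\tag{2}$$

Now let $\Sigma$ and $L$ be diagonal, with positive diagonal, and suppose $\mu\ge0$. Then $K=\mathbb R^p_+$, and the $X_i$ are the $t$-statistics of the assets, computed with known volatilities. Take $\theta=a1_S$, where $S$ is a uniformly random set of $k$ assets and $a^2=\lambda/k$. Write $\theta'=a1_{S'}$, $J=|S\cap S'|$ and $\omega=e^{a^2}$. By (2), $c^2\le\mathrm EJ/k$.

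Let $Z(x)=\sum_{|A|=k}e^{a\langle1_A,x\rangle}$. If $|S\cap S'|=j$, a Gaussian change of measure gives
$$\mathrm P(S'\mid S)=\mathrm E\,\frac{e^{a\langle1_{S'},\,a1_S+z\rangle}}{Z(a1_S+z)}=e^{\lambda/2}\omega^j\psi_j,\qquad\psi_j=\mathrm E\,\frac1{Z(a1_S+a1_{S'}+z)}.$$

The sequence $\psi_j$ is nonincreasing, by a majorization argument of the kind in [10]. Raising $j$ by one changes the means of two coordinates from $(a,a)$ to $(2a,0)$. Condition on their sum and on the other coordinates. Then $Z$ is a nondecreasing function of $\cosh(ad/2)$, where $d$ is their difference. The law of $d$ changes from $N(0,2)$ to $N(2a,2)$, which increases $|d|$ stochastically.

Deleting the factor $\psi_j$ from the law of $J$, and renormalizing, can therefore only increase its mean. Thus $\mathrm EJ\le k-\mathrm EM$, where
$$\mathrm P(M=m)\propto\binom km\binom{p-k}m\omega^{-m}.$$
Sum the identity $\omega(m+1)^2\mathrm P(M=m+1)=(k-m)(p-k-m)\mathrm P(M=m)$ over $m$, and use $M^2\le kM$:
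$$k(p-k)=p\,\mathrm EM+(\omega-1)\mathrm EM^2\le(p-k+\omega k)\,\mathrm EM.$$
Hence
$$\frac{\mathrm EJ}k\le\frac{\omega k}{p-k+\omega k}\le\frac{\omega k}p,\tag{3}$$
and we have the following ceiling, which assumes nothing about the estimator.

**Theorem 2.1.** *For every $\lambda>0$ and every integer $1\le k\le p$,*
$$c(\mathbb R^p_+,\lambda)^2\le\frac{ke^{\lambda/k}}{p-k+ke^{\lambda/k}}.$$
*In particular, if $\lambda\le p$ is an integer, no estimator can guarantee an expected signal-noise ratio above*
$$\zeta_*\sqrt{\frac{e\lambda}{p-\lambda+e\lambda}}.$$

## 3 The exponential portfolio

To evaluate particular estimators, we use the fact that the risk of a well spread portfolio is nearly deterministic.

**Lemma 3.1.** *Let $\lambda\ge1$ and $\lambda/p\to0$. Let the maps $h:\mathbb R^p\to\mathbb R^p$ have a common Lipschitz constant $\ell$, and suppose $\mathrm E|h(z)|^2/p\to v>0$. Then, uniformly over $|\theta|^2=\lambda$,*
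$$\mathrm E_\theta\cos(h,\theta)=\frac{(1+o(1))\,\mathrm E_\theta\langle\theta,h\rangle+o(\lambda)}{\sqrt{vp\lambda}}.$$

*Proof.* Write $N=\langle\theta,h(X)\rangle$, $V=|h(X)|$, $\bar V=\mathrm EV$ and $G=N/V$, so that $|G|\le\sqrt\lambda$. The Gaussian Poincaré inequality gives $\operatorname{Var}N\le\ell^2\lambda$ and $\operatorname{Var}V\le\ell^2$.

The identity $\bar VG=N-G(V-\bar V)$ first gives $\bar V\|G\|_2\le|\mathrm EN|+2\ell\sqrt\lambda$. Taking its expectation then gives
$$|\bar V\,\mathrm EG-\mathrm EN|\le\ell\|G\|_2\le\frac{\ell\,(|\mathrm EN|+2\ell\sqrt\lambda)}{\bar V}.$$
Finally, $\bar V$ is within $\ell(1+\sqrt\lambda)$ of $(\mathrm E|h(z)|^2)^{1/2}$, so $\bar V\sim\sqrt{vp}$. ∎

The Markowitz portfolio, $h(X)=X$, has $v=1$ and $\mathrm EN=\lambda$, so its multiplier tends to $1$. Its long-only version, $h_i=(X_i)_+$, has $v=1/2$ and $\mathrm EN\ge\lambda$ on the orthant. When just one mean is nonzero, $\mathrm EN\le\lambda+\sqrt\lambda$. Its multiplier therefore tends to exactly $2$ in the large universe limit.

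To do better, use the exponential, continued linearly beyond a level $r$:
$$f_r(x)=\begin{cases}e^x,&x\le r,\\ e^r(1+x-r),&x>r.\end{cases}$$
Take $h_i=f_r(X_i)$, so that $v\le\mathrm Ee^{2z_1}=e^2$. The function $F(t)=\mathrm Ef_r(t+z_1)$ is convex, and $F\ge F'$ because $f_r\ge f_r'$. Thus
$$F(t)\ge F(1)+F'(1)(t-1)\ge F'(1)\,t.$$
It follows that $\mathrm EN=\sum_i\theta_iF(\theta_i)\ge F'(1)\lambda$ for every $\theta\ge0$. Since $F'(1)=\mathrm Ee^{\min(1+z_1,\,r)}$, Lemma 3.1 shows that the multiplier of this portfolio is asymptotically at least
$$\frac{F'(1)^2}{e^2}=e\,\big[\Phi(r-2)+e^{r-3/2}\Phi(1-r)\big]^2,\tag{4}$$
where $\Phi$ is the normal distribution function. This tends to $e$ as $r\to\infty$. Theorem 2.1 with $k=\lceil\lambda\rceil$ supplies the converse.

**Theorem 3.2.** *In the large universe limit, and also when $\lambda$ is a fixed positive integer and $p\to\infty$,*
$$c(\mathbb R^p_+,\lambda)^2\sim e\,\lambda/p.$$

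The exponential portfolio does not require knowledge of $\zeta_*$. Already at $r=4$, the quantity (4) exceeds $2.68$.

## 4 Diversification

Suppose $n$ is fixed and $\zeta_*=p^\gamma$, with $0<\gamma<1/2$. The guarantee of Theorem 3.2 is then asymptotic to $\sqrt{en}\,p^{2\gamma-1/2}$, so the critical exponent is still $1/4$. We consider two changes to the model. The first lowers the constant, and the second lowers the critical exponent.

### 4.1 Diversification under CAPM

Give every asset the same beta and the same idiosyncratic volatility. After scaling, $\Sigma=I+\sigma_m^2\mathbf 1\mathbf 1^\top$. The idiosyncratic share of the variance of the equal weight portfolio is $s_p=1/(1+p\sigma_m^2)$. Knowledge that $\mu\ge0$ corresponds to $K=L^{-1}\mathbb R^p_+$.

**Theorem 4.1.** *Suppose $s_p\to s\in[0,1]$ in the large universe limit. Then the multiplier of $K$ tends to the solution $\kappa\in[1,e]$ of*
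$$\kappa\log\kappa-\kappa+1=s.$$

*Proof.* By differentiation, $\kappa=\inf_{u>0}(e^u-1+s)/u$. For $s>0$ the infimum is attained at $u=\log\kappa$. Put $m=\sqrt n\mu$ and $Y=\sqrt n\hat\mu$. We may write $Y=m+z+\sigma_mz_0\mathbf 1$, with $z_0$ an independent standard normal. Also $\Sigma^{-1}=I-(1-s_p)\mathbf 1\mathbf 1^\top/p$.

For the upper bound, fix $u>0$ and let $k=\lceil\lambda/u\rceil$. Take $m=a1_S$ with $S$ as in Section 2, and choose $a$ so that $m^\top\Sigma^{-1}m=\lambda$. Then $a^2\to u$.

The posterior of $S$ is proportional to $e^{a\langle1_S,Y\rangle}$. It is unchanged when a multiple of $\mathbf 1$ is added to $Y$, so (3) still applies. By (2),
$$\lambda c^2\le a^2\Big(\mathrm EJ-(1-s_p)\frac{k^2}p\Big)\le\frac{a^2k^2}p\big(e^{a^2}-1+s_p\big).$$
Hence $\limsup pc^2/\lambda\le(e^u-1+s)/u$ for each $u$.

For the lower bound, the Markowitz portfolio suffices when $s=0$. Otherwise let $a^2=\log\kappa$, and take
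$$w_i=\varphi_r(Y_i),\qquad\varphi_r(y)=f_r(ay-a^2/2)-1+s.$$
Since $\|\Sigma\|=1/s_p$ is bounded, $h=L^\top w$ has a bounded Lipschitz constant as a function of $X$. Since $\sigma_m^2=O(1/p)$, the term $\sigma_mz_0\mathbf 1$ changes $h$ by $O(1)$ in $L^2$. Lemma 3.1 therefore applies, with
$$v=\operatorname{Var}\varphi_r(z_1)+\frac{(\mathrm E\varphi_r(z_1))^2}s\ \xrightarrow[r\to\infty]{}\ \kappa-1+s=a^2\kappa.$$

As a function of $t=m_i$, the mean $\mathrm Ew_i$ is convex. As $p,r\to\infty$, it converges, together with its derivative, to $e^{at}-1+s$. The tangent to this limit at $t=a$ is the line $a\kappa t$. Given $\varepsilon>0$, a tangent taken slightly to the left of $a$ has positive intercept and slope above $a\kappa-\varepsilon$. Both properties persist for large $p$ and $r$.

So $\mathrm Ew_i\ge(a\kappa-\varepsilon)m_i$ for all $m_i\ge0$. As $|m|^2\ge\lambda$, we get $\mathrm E\langle\theta,h\rangle=\mathrm E\,m^\top w\ge(a\kappa-\varepsilon)\lambda$ for small $\varepsilon$. Letting $r\to\infty$ and $\varepsilon\to0$, the multiplier is asymptotically at least $(a\kappa)^2/(a^2\kappa)=\kappa$. ∎

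### 4.2 Diversification with sequential sampling

Suppose the assets are independent trading strategies, which produce data only while they are being run. The manager keeps the total budget of $np$ strategy-periods, but may spend it unevenly.

Measure time in units of $n$ periods, and model the standardized cumulative returns as $Y_i(t)=\theta_it+B_i(t)$, with independent Brownian motions $B_i$. A *design* consists of finitely many runs. Each run selects a strategy using the data so far, and extends its record up to a stopping time. The final record lengths must satisfy $\sum_iT_i\le p$. The design $T_i=1$ is that of Section 2.

Define $c_{\rm seq}(K,\lambda)$ in the same way as $c(K,\lambda)$, with the supremum also taken over designs.

**Theorem 4.2.** *In the large universe limit,*
$$c_{\rm seq}(\mathbb R^p,\lambda)\sim\Big(\frac\lambda p\Big)^{1/2},\qquad c_{\rm seq}(\mathbb R^p_+,\lambda)\sim\Big(\frac{2\lambda}p\Big)^{1/4}.$$

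For fixed $n$ and $\zeta_*=p^\gamma$, the second guarantee is asymptotic to $(2n)^{1/4}p^{(6\gamma-1)/4}$. The critical exponent is now $1/6$.

*Proof.* We use two standard facts. The log likelihood relative to $\theta=0$ is $\sum_i(\theta_iY_i(T_i)-\theta_i^2T_i/2)$, and Wald's identity gives $\mathrm E_\theta Y_i(T_i)=\theta_i\mathrm E_\theta T_i$. Consequently
$$\mathrm{KL}(P_\theta\,\|\,P_{\theta'})=\tfrac12\sum_i(\theta_i-\theta_i')^2\,\mathrm E_\theta T_i.\tag{5}$$

*Unknown signs.* Take $\theta_i=\pm a$ with independent fair signs and $a^2=\lambda/p$. Writing $y_i=Y_i(T_i)$, the posterior mean of $\theta_i$ is $a\tanh(ay_i)$. Moreover,
$$\mathrm E\tanh^2(ay_i)\le\mathrm E[ay_i\tanh(ay_i)]=\mathrm E[\theta_iy_i]=a^2\mathrm ET_i.$$
The argument for (2) gives $c_{\rm seq}^2\le\lambda/p$. The Markowitz portfolio with $T_i=1$ attains this asymptotically.

*Known signs: upper bound.* Put $b=(2\lambda/p)^{1/4}$, so that $b\to0$ and $pb^4=2\lambda$. As in [9], we use a Bernoulli prior and convexity of the divergence. Fix $\delta\in(0,1)$ and set
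$$\rho=b^2/2,\qquad k=(1-\delta)p\rho,\qquad a^2=\lambda/k=b^2/(1-\delta).$$
Let the $\xi_i$ be independent Bernoulli$(\rho)$ variables, and take $\theta=\xi\sqrt{\lambda/\max(k,\sum_i\xi_i)}$. Since $p\rho\to\infty$, we have $|\theta|^2=\lambda$ with probability tending to one.

We may assume $h\ge0$, because taking its positive part cannot lower the cosine. If $P_i$ is the posterior mean of $\xi_i$, the guaranteed cosine $c$ of any procedure then satisfies
$$(1-o(1))\,c\sqrt\lambda\le a\,\mathrm E\frac{\langle h,\xi\rangle}{|h|}\le a\Big(\sum_i\mathrm EP_i^2\Big)^{1/2}.\tag{6}$$

Let $Q_0,Q_1$ be the laws of the data given $\xi_i=0,1$, and let $\Lambda=dQ_1/dQ_0$. Cauchy–Schwarz gives $\rho(1-\rho)(1+\sqrt\Lambda)^2\le1-\rho+\rho\Lambda$. Therefore
$$\begin{aligned}\operatorname{Var}P_i&=\rho^2(1-\rho)^2\,\mathrm E_{Q_0}\frac{(\Lambda-1)^2}{1-\rho+\rho\Lambda}\\&\le\rho(1-\rho)\,\mathrm E_{Q_0}(\sqrt\Lambda-1)^2\le\rho(1-\rho)\,\mathrm{KL}(Q_0\|Q_1).\end{aligned}$$

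Switching $\xi_i$ moves $\theta_i$ by at most $a$, and every other coordinate by at most $a/(2k)$. By (5) and convexity,
$$\mathrm{KL}(Q_0\|Q_1)\le\frac{a^2}2\Big(\mathrm E[T_i\mid\xi_i=0]+\frac p{4k^2}\Big).$$
Here $p/k^2=O(1/\lambda)\to0$, and $(1-\rho)\mathrm E[T_i\mid\xi_i=0]\le\mathrm ET_i$. Summing over $i$,
$$\sum_i\mathrm EP_i^2\le(1+o(1))\,p\rho\,(\rho+a^2/2).$$
By (6), $c\le(1+o(1))\,b/(1-\delta)$, and $\delta$ is arbitrary.

*Known signs: the procedure.* By Brownian scaling, it suffices to attain $(1-o(1))b$ with budget $(1+\delta)p$, for each fixed $\delta>0$.

Let $H=b^{-3}$. Run each strategy until the earlier of $H$ and
$$\tau_i=\inf\{t:Y_i(t)\le b(t-1)/2\},$$
which is a one-sided sequential probability ratio test. Let $I_i=1\{\tau_i>H\}$. Run each survivor for a further time $H$. Let $\hat\theta_i$ be its mean return over that second run, clipped to $[0,\sqrt\lambda]$. Take
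$$h_i=b^2/2+I_i(1+b\hat\theta_i).$$
We first analyze this procedure without the budget cap. All estimates below are uniform in $\theta$.

Put $\nu_i=\theta_i-b/2$ and $x_i=b(\nu_i)_+$, and note that $x_i\le\theta_i^2/2$. The first passage time $\tau_i$ is infinite with probability $1-e^{-x_i}$. On $(0,\infty)$ it has density $\frac b2(2\pi t^3)^{-1/2}e^{-(b/2+\nu_it)^2/(2t)}$. For $b\le1$, integration gives
$$1-e^{-x_i}\le\mathrm P(\tau_i>t)\le x_i+bt^{-1/2}e^{-\nu_i^2t/2}.\tag{7}$$
At most $16\lambda/b^2$ coordinates exceed $b/4$, and the others have $\nu_i^2\ge b^2/16$. Hence
$$\sum_i\mathrm EI_i\le\frac\lambda2+16\sqrt b\,\lambda+pe^{-1/(32b)}=\Big(\frac12+o(1)\Big)\lambda.\tag{8}$$

*Its quality.* For small $b$, we have $\mathrm E[\hat\theta_i\mid I_i=1]\ge(\theta_i-H^{-1/2})_+\ge(\nu_i)_+$. Using $(1-e^{-x})(1+x)\ge x$, we get
$$\mathrm Eh_i\ge b^2/2+x_i\ge b\theta_i.$$
By (8),
$$\mathrm E\sum_i(b^2/2+I_i)^2\le(1+o(1))\lambda,\qquad\mathrm E\sum_ib^2I_i\hat\theta_i^2\le b^2\sum_i(\theta_i^2+H^{-1})\,\mathrm EI_i=o(\lambda).$$
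Thus $\mathrm E|h|^2\le(1+o(1))\lambda$. Also $h_i\le2+b\sqrt\lambda=o(\sqrt\lambda)$. The $h_i$ are independent and positive, so Jensen's inequality, conditional on $h_i$, gives
$$\mathrm E\frac{h_i}{|h|}\ge\mathrm E\frac{h_i}{\sqrt{h_i^2+\mathrm E|h|^2}}\ge(1-o(1))\frac{b\theta_i}{\sqrt\lambda}.$$
Multiplying by $\theta_i/\sqrt\lambda$ and summing yields $\mathrm E\cos(h,\theta)\ge(1-o(1))b$.

*Its cost.* If $\theta_i\le b^{5/4}$, then $\mathrm E\tau_i=(1-2\theta_i/b)^{-1}=1+o(1)$. There are at most $\lambda b^{-5/2}$ other strategies. For each of them, (7) gives
$$\mathrm E\min(\tau_i,H)\le H\theta_i^2/2+2b^{-1/2}.$$
Their total expected time is $O(\lambda b^{-3})=O(pb)$. By (8), the same bound holds for all the second runs. Therefore $\mathrm E\sum_iT_i\le(1+o(1))p$.

The $T_i$ are independent and at most $2H$. By Chebyshev's inequality, their sum exceeds $(1+\delta)p$ with probability $O(H/p)=O(b/\lambda)=o(b)$. If the budget runs out, stop and hold equal weights. Both cosines lie in $[0,1]$, so this costs $o(b)$. ∎

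## 5 Generalizations

For correlated assets, the statements $\mu\ge0$ and $w_*\ge0$ differ. Theorem 4.1 shows that the first can be worthless. We now show that the second retains its value under every pattern of nonnegative correlations.

Call a cone $K$ *acute* if $\langle u,v\rangle\ge0$ for all $u,v\in K$. The statement $w_*\ge0$ corresponds to $K=L^\top\mathbb R^p_+$. This cone is acute exactly when $\Sigma$ has nonnegative entries, and $h\in K$ means that the estimated portfolio is itself long-only.

**Theorem 5.1.** *For every $\varepsilon>0$ there is a $\delta>0$ such that, for every $p$, every acute closed convex cone $\{0\}\ne K\subset\mathbb R^p$, and every $0<\lambda\le\delta\sqrt p$,*
$$c(K,\lambda)^2\ge(e-\varepsilon)\,\lambda/p.$$
*This guarantee is met by an estimator with values in $K$. The constant $e$ cannot be increased.*

A general cone has no coordinates to exponentiate. Instead we spread a measure over the cone so as to minimize an energy, and average truncated likelihood ratios against it.

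*Proof.* Sharpness follows from Theorem 2.1. Fix an integer $D\ge1$. Constants $C$, $C_1$ and those implied by $O(\cdot)$ will depend only on $D$. Put
$$\phi(t)=t\sum_{j=0}^D\frac{t^j}{j!},\qquad e_D=\sum_{j=0}^{D-1}\frac1{j!}.$$
The tangent argument of Section 3, applied to $\sum_{j\le D}t^j/j!$, shows that $\phi(t)\ge e_Dt^2$ for $t\ge0$.

*The equilibrium measure.* Let $A=\{v\in K:|v|^2=\lambda\}$. By compactness, some probability measure $\pi$ on $A$ minimizes
$$\iint\phi(\langle u,v\rangle)\,\pi(du)\pi(dv).$$
Call the minimum $\mathcal E=\mathcal E(\lambda)$. The matrix $\int vv^\top\pi(dv)$ has trace $\lambda$, so Welch's argument [11] gives
$$\mathcal E\ge e_D\Big\|\int vv^\top\pi(dv)\Big\|_F^2\ge e_D\frac{\lambda^2}p.\tag{9}$$
Define the potential $U(u)=\int\phi(\langle u,v\rangle)\pi(dv)$. As in classical potential theory, perturbing $\pi$ toward a point mass shows that $U\ge\mathcal E$ on $A$. Since $\int U\,d\pi=\mathcal E$, equality holds $\pi$-almost everywhere.

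We claim that, whenever $\mathcal E$ is below a constant depending only on $D$,
$$\sqrt\lambda\,c(K,\lambda)\ge\sqrt{\mathcal E}\,\big(1-C\sqrt{\mathcal E}\big).\tag{10}$$

*The estimator.* Define Hermite polynomials $H_j$ by $e^{t\langle v,x\rangle-t^2|v|^2/2}=\sum_jt^jH_j(v,x)$, and let
$$g(x)=\int v\sum_{j=0}^DH_j(v,x)\,\pi(dv).$$
Let $h$ be the Euclidean projection of $g(X)$ on $K$.

Fix $\theta\in A$, and write $U=U(\theta)$ and $N=\langle\theta,g(X)\rangle$. Projection on a convex cone gives $|h|\le|g|$ and $\langle\theta,h\rangle\ge N$. Acuteness gives $\langle\theta,h\rangle\ge0$. Therefore
$$\sqrt\lambda\,\mathrm E_\theta\cos(h,\theta)\ge\Gamma:=\mathrm E_\theta\frac{N_+}{|g|}.$$

*Moments.* Put $v_0=\theta$ and $R_{ij}=\langle v_i,v_j\rangle$, which is nonnegative on $A$. With $t_0=1$,
$$\mathrm E_\theta\prod_{i=1}^me^{t_i\langle v_i,X\rangle-t_i^2|v_i|^2/2}=\exp\Big(\sum_{0\le i<j\le m}t_it_jR_{ij}\Big).$$
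Comparing coefficients gives the usual diagram formula,
$$\mathrm E_\theta\prod_{i=1}^m\sum_{j=0}^DH_j(v_i,X)=\sum_{(a_{ij})}\ \prod_{0\le i<j\le m}\frac{R_{ij}^{a_{ij}}}{a_{ij}!}.$$
The sum is over loopless multigraphs on $\{0,\dots,m\}$, with edge multiplicities $a_{ij}$, in which each of $1,\dots,m$ has degree at most $D$. In particular, $\mathrm EN=U$.

The moments $\mathrm EN^2$, $\mathrm E|g|^2$ and $\mathrm E|g|^4$ are obtained by inserting the factors $R_{01}R_{02}$, $R_{12}$ and $R_{12}R_{34}$ respectively, and integrating $v_1,\dots,v_m$ against $\pi$. Count these factors as extra edges. Every integrated vertex then has degree at most $D+1$.

For $1\le d\le D+1$ and $u_1,\dots,u_d\in A$, the arithmetic–geometric mean inequality gives
$$\int\prod_{l=1}^d\langle v,u_l\rangle\,\pi(dv)\le\frac1d\sum_l\int\langle v,u_l\rangle^d\,\pi(dv)\le D!\,\max_lU(u_l).\tag{11}$$
Order each connected component of a graph so that every vertex after the first has an earlier neighbor, with $0$ first in its component. Integrate in reverse order, using (11) and the properties of the potential. There are two cases:

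- A component with $j$ vertices that avoids $0$ contributes $O(\mathcal E^{j-1})$.
- A component consisting of $0$ and $j$ other vertices contributes $O(U^j)$.

The graphs with components $\{0\},\{1,2\}$ contribute exactly $\mathcal E$ to $\mathrm E|g|^2$. Those with components $\{0\},\{1,2\},\{3,4\}$ contribute exactly $\mathcal E^2$ to $\mathrm E|g|^4$. Every other graph in the fourth moment contributes $O(\mathcal E^3)$, $O(\mathcal EU^2)$ or $O(U^4)$. All terms are nonnegative and $\mathcal E\le U$, so
$$\mathrm EN^2\le CU^2,\qquad\mathrm E|g|^2\ge\mathcal E,\qquad\mathrm E|g|^4\le\mathcal E^2+C(\mathcal EU^2+U^4).\tag{12}$$

*Large potential.* Hölder's inequality gives $U\le\mathrm EN_+\le\Gamma^{2/3}(\mathrm E[N_+|g|^2])^{1/3}$. By (12) and Cauchy–Schwarz, $\mathrm E[N_+|g|^2]\le C_1^2U(\mathcal E+U^2)$ for some $C_1$. Thus
$$\Gamma\ge\frac U{C_1\sqrt{\mathcal E+U^2}}.$$
The right side increases with $U$. If $U\ge2C_1\mathcal E$ and $4C_1^2\mathcal E\le1$, it is at least $\sqrt{\mathcal E}$.

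*Small potential.* If $U\le2C_1\mathcal E$ and $\mathcal E\le1$, then (12) gives
$$\|N\|_2\le C\mathcal E,\qquad\big\||g|^2-\mathcal E\big\|_2\le C\mathcal E^{3/2}.$$
Bounding $y^{-1/2}$ below by its tangent at $y=\mathcal E$,
$$\Gamma\ge\mathcal E^{-1/2}\Big(\mathrm EN_+-\frac{\|N\|_2\,\big\||g|^2-\mathcal E\big\|_2}{2\mathcal E}\Big)\ge\sqrt{\mathcal E}\,\big(1-C\sqrt{\mathcal E}\big).$$
The two cases together prove (10).

*Conclusion.* The energy $\mathcal E(\lambda)$ need not be small, so we weaken the signal. The function $\mathcal E(\cdot)$ is continuous and vanishes at zero, as is seen by rescaling $A$ to the unit sphere. By (9), there is a $\lambda'\in(0,\lambda]$ with
$$\mathcal E(\lambda')=e_D\lambda^2/p\le e\delta^2.$$
Replace $X$ by $tX+\sqrt{1-t^2}\,z'$, with $t^2=\lambda'/\lambda$ and $z'$ independent standard noise. This shows that $c(K,\lambda)\ge c(K,\lambda')$. For small $\delta$, applying (10) at $\lambda'$ gives
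$$c(K,\lambda)^2\ge(1-C\delta)\frac{e_D\lambda^2}{p\lambda'}\ge(1-C\delta)\,e_D\frac\lambda p.$$
Choose $D$ large, and then $\delta$ small. ∎

If $\Sigma=LL^\top$ for a square matrix $L$ with nonnegative entries, then $L^\top\mathbb R^p_+\subset\mathbb R^p_+$. For such covariances, Theorem 3.2 gives a multiplier of at least $e-o(1)$ throughout the large universe limit.

## 6 Examples

### 6.1 Equal weights against Markowitz

Suppose that $k$ of $p$ uncorrelated, equally volatile assets share the same positive mean, and the rest have mean zero. The equal weight portfolio has cosine $\sqrt{k/p}$. The Markowitz portfolio has expected cosine asymptotic to $\sqrt{\lambda/p}$.

The two tie at $k=\lambda$, where each profitable asset has an expected $t$-statistic of one. This is the least favorable market of Section 2. There the exponential portfolio beats both by a factor approaching $\sqrt e\approx1.65$. The first two terms of the Hermite expansion
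$$e^{x-1/2}=1+x+\tfrac12(x^2-1)+\cdots$$
are the two competing portfolios.

For a numerical case, take $p=1000$, four years of data and $\zeta_*=2\,\mathrm{yr}^{-1/2}$, so that $\lambda=16$. The bound (1) is $0.25\,\mathrm{yr}^{-1/2}$. With known signs, Theorem 2.1 caps the guarantee of every estimator at about $0.41\,\mathrm{yr}^{-1/2}$.

### 6.2 Stocks against strategies

Theorem 4.1 gives the following limiting multipliers.

| $s$ | 1 | 0.5 | 0.1 | 0.023 | 0 |
|---|---|---|---|---|---|
| $\kappa$ | 2.72 | 2.16 | 1.48 | 1.22 | 1 |

One hundred stocks with pairwise correlation $0.3$ have $s\approx0.023$. Knowing that their means are positive says little, since a common shift makes all the means positive while barely changing $\zeta_*$. The same knowledge is worth much more for a collection of nearly uncorrelated strategies.

## 7 Discussion

These results concern worst-case guarantees. In a particular market an estimator may do much better, as equal weights do when all assets are alike. The ceilings remain valid when $\Sigma$ must be estimated, but the attainment results use its true value. Theorem 2.1 holds in finite samples, while the multipliers and the fourth-root law are asymptotic.

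The procedures of Theorems 4.2 and 5.1 are tuned to $\lambda$, and we do not claim that the latter is cheap to compute. Theorem 4.2 charges for total observation time rather than calendar time, and its few survivors are followed for far longer than $n$ periods. It is relevant where trials are costly, as in the incubation of strategies.

### 7.1 Future work

1. Does Theorem 5.1 hold for all $\lambda=o(p)$? We have proved this only for cones contained in a rotated orthant.
2. What is the analogue of Theorem 4.1 for unequal betas, or for several factors?
3. How much of the factor $e$ survives when a full covariance matrix must be estimated, with $p$ comparable to $n$?
4. How does a cap on the length of any one record interpolate between Theorems 3.2 and 4.2?
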